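# On the optimal rate of estimation of integrated covariance functions for Boolean models

Claude

*Autonomous unpublished manuscript*

Running Title: Optimal estimation of integrated covariance functions

We consider random fields that are local functionals of a stationary Boolean model in $\mathbb R^d$ with convex, possibly unbounded grains, and that grow at most exponentially in the number of grains involved. Their integrated covariance functions are expressed through covered line segments. This yields an estimator that needs no bandwidth tuning. If the volume of the typical grain dilated by a ball has a finite moment of order $p\ge2$, the mean absolute error on a large cube $W$ is $O(|W|^{-\gamma})$, where $\gamma=\min\{1/2,\,1-2/p,\,(p-2)/d\}$. For $p\ge4$ the same holds for the root mean-square error. Already for the volume fraction, no estimator has a better rate uniformly under this moment bound. For $p\geq4$ the weighted covariance estimator of Pantle, Schmidt and Spodarev, with uniform weights and spherical lag sets, is slower in the worst case by a power of $|W|$. For general stationary fields and symmetric convex lag sets that are small relative to the window, one of the two fourth-order conditions in their consistency theorem is shown to be redundant.

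Keywords: Boolean model; consistency; covariance matrix; minimax rate; nonparametric estimation; regeneration; stationary random field.

## 1 Introduction

Porosity, specific surface area and other characteristics of a material are commonly measured by averaging a stationary random field $Y=(Y_1,\dots,Y_m)$ over a window $W\subset\mathbb R^d$. Confidence regions for such measurements depend on the matrix

$$\Sigma=(\sigma_{ij}),\qquad \sigma_{ij}=\int_{\mathbb R^d}\mathrm{Cov}\big(Y_i(o),Y_j(h)\big)\,dh,$$

which has to be estimated from the same image.

Pantle *et al.* (2010), following Böhm *et al.* (2004) and Schmidt and Spodarev (2005), integrate the empirical covariance over a set $U$ of lags with $|U|^2=o(|W|)$. Their Theorem 1 gives mean-square consistency, without a rate, under two fourth-order integrability conditions. Their Theorem 2 verifies these conditions for Boolean models whose dilated typical grain has a square-integrable volume $V$. Lag-window and block estimators have also been studied for point processes (Heinrich and Prokešová, 2010; Heinrich *et al.*, 2014) and for mixing lattice fields (Prause and Steland, 2018; Baumhakel *et al.*, 2026). When the range of dependence is unbounded, all these methods have to balance bias against a variance that grows with the bandwidth. Hug *et al.* (2016) give formulae for asymptotic covariances in Boolean models, but these involve the unknown grain distribution.

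We show that this balance can be avoided for Boolean models with convex grains, and we determine the optimal rate. After the preliminaries of Section 2, an exact representation of $\Sigma$ is derived in Section 3 (Theorem 1). It involves a pair of points only if the segment between them is covered by the dilated grains. The resulting estimator is analysed in Theorem 2. Under $\mathbb E V^2<\infty$ it is consistent with no relation between the range of lags and the averaging window, and it is mean-square consistent if $|U|^2=O(|W|)$. Under $\mathbb EV^p<\infty$, and without knowledge of $p$, it attains the rate $|W|^{-\gamma}$ on dilates of a convex window, where

$$\gamma=\min\Big\{\frac12,\ 1-\frac2p,\ \frac{p-2}{d}\Big\}.\tag{1}$$

This holds in mean for $p\ge2$ and in mean square for $p\ge4$. In dimensions two to four, a fourth moment thus gives the parametric rate. Section 4 shows, for the volume fraction, that (1) is the minimax exponent.

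Section 5 returns to the estimator of Pantle *et al.* (2010). With uniform weights and spherical lag sets, its worst-case root mean-square exponent is at most $(p-2)/(2p-4+d)$. For $d=2$ and $p=4$ this is $1/3$, compared with $\gamma=1/2$. These rates concern Boolean models only. For arbitrary stationary fields, Section 5 removes the second integrability condition from their Theorem 1 when $U$ is convex and symmetric and $|W\oplus U|=O(|W|)$.

Two classical ideas lie behind the construction. Linear sections of a Boolean model with convex grains start afresh at uncovered points (Matheron, 1975; Hall, 1988). For processes in time, regeneration leads to variance estimators with the parametric rate (Crane and Iglehart, 1975; Glynn and Iglehart, 1987). In higher dimensions an uncovered point does not split the field into independent parts. We therefore apply regeneration in each direction separately and control the dependence between different lines by a coupling.

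## 2 Preliminaries

### 2.1 Basic notations

Let $d\ge2$. We write $o$ for the origin, $B_r$ for the closed ball of radius $r$ around $o$, $|B|$ for the volume of $B$, $\check B=-B$, and $\oplus$ for Minkowski addition. Integrals with respect to $du$ extend over the unit sphere with its surface measure. The Frobenius norm is $\|\cdot\|$, and $s\wedge t=\min\{s,t\}$.

For a compact convex set $L$, let $\ell(L,u)$ be the length of its longest chord in direction $u$. This is the radial function of $L\oplus\check L$, so the inequality of Rogers and Shephard (1957) gives

$$\int\ell(L,u)^d\,du=d\,|L\oplus\check L|\le d\binom{2d}{d}|L|.\tag{2}$$

### 2.2 Random fields associated with the Boolean model

Let $M_0$ be a non-empty compact convex random set and let $\lambda>0$. Let $\Psi$ be the Poisson particle process with intensity measure $\Lambda=\lambda\int\mathbb P(M_0+x\in\cdot)\,dx$. The union $\Xi$ of its particles is the Boolean model.

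Fix a compact convex test set $K$ with interior points, and put $M^K=M\oplus\check K$. We say that the particle $M$ *covers* $x$ if $x\in M^K$, that is, if $M$ hits $K+x$. Since $M^K$ is convex and contains a ball of fixed radius,

$$\operatorname{diam}M^K\le c_K|M^K|\tag{3}$$

for a constant $c_K$. Put $V=|M_0^K|\ge|K|$. Our assumption on the grains is

$$\mathbb E\,V^p\le A\qquad\text{for some }p\ge2\text{ and }A<\infty.\tag{4}$$

It implies that the sets $M^K$, $M\in\Psi$, form a locally finite family. The number $N(x)$ of particles covering $x$ is Poisson distributed with mean $\rho=\lambda\,\mathbb EV$.

We consider the fields $Y_i(x)=f_i((\Xi-x)\cap K)$, $i=1,\dots,m$. The functionals $f_i$ are measurable and satisfy, for some $b\ge1$,

$$|f_i(C_1\cup\dots\cup C_k)|\le b^k\qquad\text{for all }k\ge0\text{ and compact convex }C_1,\dots,C_k\subset K.\tag{5}$$

Thus $Y_i(x)$ depends only on the particles covering $x$, and $|Y_i(x)|\le b^{N(x)}$. Put $Y_0\equiv1$, $\mu_i=\mathbb EY_i(o)$ and $\mathrm{Cov}_{ij}(h)=\mathrm{Cov}(Y_i(o),Y_j(h))$.

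By inclusion–exclusion, (5) includes the conditionally bounded valuations with test sets $K_i\subset K$ treated by Pantle *et al.* (2010). If some $K_i$ has interior points, their moment assumption is equivalent to (4) with $p=2$. Their matrix differs from $\Sigma$ only by known factors coming from the weights.

Unless stated otherwise, constants $C$ depend only on $d,m,K,b,p,A$ and an upper bound for $\lambda$.

The covariances are absolutely integrable. To see this, delete the $N'$ particles that cover both $o$ and $h$. This makes $Y_i(o)$ and $Y_j(h)$ independent. It changes their expectations, and that of their product, by at most $2\mathbb E[N'b^{N(o)+N(h)}]\le C\,\mathbb EN'$. Finally, $\int\mathbb EN'\,dh=\lambda\mathbb EV^2$.

Let $Z=\Xi\oplus\check K$, and for a unit vector $u$ put

$$T(x,u)=\inf\{t\ge0:x+tu\notin Z\}.$$

### 2.3 Exploring the particle process

To *probe* a point means to reveal all particles that cover it. To *trace* the ray $(x,u)$ means to probe repeatedly the point $x+T'u$, where $T'$ is the value of $T(x,u)$ computed from the particles known so far, until a probe brings no new particle.

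At that moment $T'=T(x,u)$. Otherwise, by local finiteness, a single particle would cover a nondegenerate piece of the ray starting at $x+T'u$. This particle would be known, which contradicts the definition of $T'$. If a finite family $\mathcal G$ of further particles is declared known, the tracing determines $T(x,u)$ for $\Psi\cup\mathcal G$ instead. An *exploration* consists of at most $d+5$ operations, each of which probes a given point or traces a given ray.

Given the outcomes of the probes at $z_1,\dots,z_{k-1}$, the particles covering none of these points form a Poisson process whose intensity measure is the restriction of $\Lambda$. This follows by induction from the independence properties of $\Psi$, and it is an instance of the Markov property at stopping sets (Zuyev, 1999).

Call a sequence $\eta_1,\eta_2,\dots$ of independent copies of the set of particles covering $o$ a *stack*. By the Markov property, every exploration can be *run on a stack* as follows. The new particles at the $k$th probed point $z_k$ are those of $\eta_k+z_k$ that cover none of $z_1,\dots,z_{k-1}$. At the end, $\Psi$ is completed by those particles of an independent copy $\Psi_0$ that cover no probed point.

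An operation ends at the latest when an empty $\eta_k$ is used. Hence only the terms up to the $(d+5)$th empty one are needed, and we discard the others.

We use at most $d+2$ independent stacks at a time. Let $\nu$ be the total number of terms in the stacks in use, let $M_1,\dots,M_J$ be their particles, and put

$$S=\sum_{l=1}^J|M_l^K|,\qquad R(u)=\sum_{l=1}^J\ell(M_l^K,u).$$

These quantities can only increase when further stacks are included. Every traced value $T(x,\pm u)$ is at most $R(u)$. By (2) and (3),

$$R(u)\le c_KS,\qquad \int(R(u)\wedge r)^d\,du\le CJ^{d-1}(S\wedge r^d),\quad 0<r\le\infty.\tag{6}$$

Let $I_s$ indicate that the first two terms of the first stack together contain at least $s$ particles. If one of the first two points probed on this stack is covered by at least $s$ particles, then $I_s=1$. Put $\varepsilon_s=((2\rho)^s/s!)^{1/2}$.

**Lemma 1.** *Let $c\ge1$. Let $\phi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\phi(0)=0$ and $\phi(tv)\le t^c\phi(v)$ for $t\ge1$. Then, with $C$ depending also on $c$,*

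$$\mathbb E\big[I_s(\nu+J)^c\phi(S)\big]\le C\varepsilon_s\,\mathbb E[V\phi(V)],\qquad s=0,1,\dots$$

*Proof.* Given the numbers of particles in all terms, the particles are independent and each $\phi(|M_l^K|)$ has mean $\mathbb E[V\phi(V)]/\mathbb EV$. Moreover, $\phi(S)\le J^c\sum_l\phi(|M_l^K|)$. The left-hand side is therefore at most

$$\mathbb E[I_s(\nu+J)^{2c+1}]\,\mathbb E[V\phi(V)]/|K|.$$

The variable $\nu$ is negative binomial with success probability $e^{-\rho}$, and the non-empty terms have independent zero-truncated Poisson sizes. Hence all moments of $\nu+J$ are bounded. Since $\mathbb EI_s\le\varepsilon_s^2$, the Cauchy–Schwarz inequality completes the proof. □

## 3 A regenerative covariance estimator

Throughout this section, (4) and (5) are assumed.

### 3.1 Representation of the covariance matrix

For $0\le i,j\le m$ and $0\le k\le d$ define, with $0^0=1$,

$$a_{ik}(u)=\mathbb E\big[Y_i(o)T(o,u)^k\big],\qquad D_{ij}(u)=\mathbb E\Big[Y_i(o)\int_0^{T(o,u)}Y_j(tu)\,t^{d-1}dt\Big].$$

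To see that these exist, probe $o$ and $tu$ and then trace $(o,u)$. This gives $b^{N(o)+N(tu)}\le\sum_sb^{2s}I_s$ and $T(o,u)\le R(u)$. Hence $a_{id}(u)$ and $D_{ij}(u)$ are bounded by $\sum_sb^{2s}\mathbb E[I_sR(u)^d]$, even with absolute values inside the expectations. By (6) and Lemma 1 this bound is integrable in $u$.

Put $P_i(u,z)=\sum_{k=0}^da_{ik}(u)z^k/k!$, and let $[z^d]$ denote the coefficient of $z^d$ in a power series.

**Theorem 1.** *For $i,j=1,\dots,m$,*

$$\sigma_{ij}=\int\Big(D_{ij}(u)-(d-1)!\,[z^d]\,\frac{P_i(u,z)\,P_j(-u,z)}{P_0(u,z)}\Big)\,du.\tag{7}$$

*Proof.* Fix $u$ such that the above expectations converge absolutely for $\pm u$ and $\int_0^\infty t^{d-1}|\mathrm{Cov}_{ij}(tu)|\,dt<\infty$. Almost every $u$ has these properties. Write $T^\pm=T(o,\pm u)$.

By convexity, a particle that covers a point of the line $\mathbb Ru$ does so on an interval $[\alpha_M,\omega_M]u$. The points $\alpha_M$, marked by $M-\alpha_Mu$, form a stationary marked Poisson process on $\mathbb R$. The variable $T^+$ is the smallest $t\ge0$ for which no particle satisfies $\alpha_M\le t<\omega_M$. It is therefore a stopping time of this process, and $Y_i(o)$ is determined by time $0$.

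If $t>T^+$, then all particles covering $tu$ have $\alpha_M>T^+$. Let $h_j(t)$ be the mean of $Y_j(tu)$ computed from the particles with $\alpha_M>0$ alone. This function is bounded, and the strong Markov property yields, for $t>0$ and $i=0,\dots,m$,

$$\mathbb E[Y_i(o)Y_j(tu)]=\mathbb E[Y_i(o)Y_j(tu);T^+\ge t]+\mathbb E[Y_i(o)h_j(t-T^+);T^+<t].\tag{8}$$

For $z>0$ put $L_i^\pm(z)=\mathbb E[Y_i(o)e^{-zT^\pm}]$ and $H_j(z)=\int_0^\infty e^{-zt}h_j(t)\,dt$. The last term of (8) has Laplace transform $L_i^+H_j$.

The event $\{T^+\ge t\}$ means $[o,tu]\subset Z$. So stationarity gives $\mathbb E[Y_j(tu);T^+\ge t]=\mathbb E[Y_j(o);T^-\ge t]$. For $i=0$, the Laplace transform of (8) thus reads

$$\mu_j/z=(\mu_j-L_j^-)/z+L_0^+H_j,$$

whence $H_j=L_j^-/(zL_0^+)$. Inserting this for general $i$, we obtain

$$\int_0^\infty e^{-zt}\mathrm{Cov}_{ij}(tu)\,dt=\int_0^\infty e^{-zt}\,\mathbb E[Y_i(o)Y_j(tu);T^+\ge t]\,dt+\frac1z\Big(\frac{L_i^+(z)L_j^-(z)}{L_0^+(z)}-\mu_i\mu_j\Big).$$

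As $z\downarrow0$, both integrals have Taylor expansions up to order $d-1$, and $L_i^\pm(z)=P_i(\pm u,-z)+o(z^d)$. Comparing the coefficients of $(-z)^{d-1}$ shows that $\int_0^\infty t^{d-1}\mathrm{Cov}_{ij}(tu)\,dt$ equals the integrand in (7). Polar coordinates complete the proof. □

In the plane, applying (7) to the centred fields gives

$$\sigma_{ij}=\mathbb E\Big[(Y_i(o)-\mu_i)\int_{\mathrm{St}}(Y_j(x)-\mu_j)\,dx\Big]-\int\mathrm{Cov}\big(Y_i(o),T(o,u)\big)\,\mathrm{Cov}\big(Y_j(o),T(o,-u)\big)\,du.$$

Here $\mathrm{St}=\{x:[o,x]\subset Z\}$ is the star of the origin, familiar from mathematical morphology (Serra, 1982). It acts as a random lag set, and the second term removes the resulting bias exactly.

### 3.2 The estimator and its asymptotic properties

Let $G$ be a probability density on $\mathbb R^d$ with bounded support and $G\le1/w$, where $w\ge1$. Let $0<r<\infty$ and $T_r=T\wedge r$. Put

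$$\widehat a_{ik}(u)=\int Y_i(x)T_r(x,u)^k\,G(x)\,dx,\qquad \widehat D_{ij}(u)=\int Y_i(x)\int_0^{T_r(x,u)}Y_j(x+tu)\,t^{d-1}dt\;G(x)\,dx.$$

The estimator $\widehat\Sigma=(\widehat\sigma_{ij})$ is obtained by substituting these quantities into (7). It uses $\Xi$ only within $\operatorname{supp}G\oplus B_r\oplus K$. Projecting it onto the symmetric positive semidefinite matrices does not increase its error.

Since $a_{00}=\widehat a_{00}=1$, the coefficient of $z^d$ in (7) is a fixed linear combination of the monomials

$$a_{ik_1}(u)\,a_{jk_2}(-u)\,a_{0k_3}(u)\cdots a_{0k_q}(u),\qquad k_1+\dots+k_q=d,\quad 2\le q\le d+2.\tag{9}$$

We first treat such expressions for bounded fields. Let $\xi(x)$ and $\xi'(x)$ denote translation covariant functions of the particles covering $x$, with values in $[-1,1]$. A *factor* has one of the forms

$$F(x,u)=\xi(x)\,T_r(x,\pm u)^k,\tag{10}$$

$$F(x,u)=\int_0^r\xi(x)\xi'(x+tu)\,\mathbb 1(T(x,u)\ge t)\,t^{d-1}dt.\tag{11}$$

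Its *degree* is $k$ or $d$, respectively. Put $\overline F(u)=\int F(x,u)G(x)\,dx$. A *product* $\Pi(u)=\overline F_1(u)\cdots\overline F_q(u)$ consists either of $q\le d+2$ factors (10) or of a single factor (11). Its degree is the sum of the degrees of its factors.

**Lemma 2.** *Let $X$ be determined by an exploration run on a stack, and let $|X|\le\Theta$ for a bounded function $\Theta$ of that stack. Then every product $\Pi$ of degree $k\le d$ satisfies*

$$|\mathrm{Cov}(X,\Pi(u))|\le Cw^{-1}\,\mathbb E\big[\Theta\,\nu S\,(R(u)\wedge r)^k\big],$$

*where $\nu,S,R$ are formed from this stack and one further stack.*

*Proof.* Let $\mathcal Z$ be the set of probed points and $\mathcal G$ the set of revealed particles. Let $\Psi_0$ be the copy used to complete $\Psi$. As $\Psi_0$ is independent of the stack,

$$\mathrm{Cov}(X,\Pi(u))=\mathbb E\big[X\,(\Pi(u;\Psi)-\Pi(u;\Psi_0))\big].$$

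Consider factors (10) of degrees $k_1,\dots,k_q$, and fix their arguments $x_1,\dots,x_q$. Both $\Psi$ and $\Psi_0$ are contained in $\Psi_0\cup\mathcal G$. The two values of $\prod_lF_l(x_l,u)$ therefore differ by at most

$$2\sum_{l=1}^q\mathbb 1\big(F_l(x_l,u;\Psi)\ne F_l(x_l,u;\Psi_0)\big)\prod_{l'=1}^qT_r(x_{l'},\pm u;\Psi_0\cup\mathcal G)^{k_{l'}}.\tag{12}$$

Fix $l$, condition on the first stack, and explore $\Psi_0$ on a second stack in two phases.

In the first phase, ignore $\mathcal G$, probe $x_l$ and trace the ray belonging to $F_l$. Suppose that no point probed in this phase is covered by a particle of $\mathcal G$, and that no particle revealed in it covers a point of $\mathcal Z$. Then $\Psi$ and $\Psi_0$ give the same answer to every probe of this phase, so the indicator in (12) vanishes.

For fixed stacks, the first phase started at $x_l$ is the translate by $x_l$ of the first phase started at $o$. Hence the supposition fails only for $x_l$ in a set $\mathcal N$ that does not depend on $x_1,\dots,x_q$. Each pair consisting of a probed point of one exploration and a revealed particle $M$ of the other contributes to $\mathcal N$ a set of volume $|M^K|$. Thus $|\mathcal N|\le\nu S$.

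In the second phase, trace all $q$ rays with $\mathcal G$ declared known. This shows that the product in (12) is at most $(R(u)\wedge r)^k$.

Consequently, the $l$th term of (12) contributes at most $2\mathbb E[\Theta\,\mathbb 1(x_l\in\mathcal N)(R(u)\wedge r)^k]$. Integrate with respect to $G(x_1)\cdots G(x_q)$ and use $\int_{\mathcal N}G\le\nu S/w$. This proves the assertion for factors (10).

For a factor (11), fix $t$ and also probe $x_1+tu$ in the first phase. The same argument applies with $\mathbb 1(t\le R(u))$ in place of $(R(u)\wedge r)^k$. Integration against $t^{d-1}dt$ over $[0,r]$ finishes the proof. □

Put $\beta(t)=\mathbb E[V^2(1\wedge V/t)^{p-1}]$. Then $\beta(t)\le At^{2-p}$. Also $\beta(t)\to0$ as $t\to\infty$, even when $p=2$.

**Theorem 2.** *Under (4) and (5), for all $G$, $w$ and $r$ as above,*

$$\mathbb E\|\widehat\Sigma-\Sigma\|^2\le C\Big(\frac{\mathbb E[V^2(V\wedge r^d)^2]}{w}+\beta(r)^2\Big)\tag{13}$$

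*and*

$$\mathbb E\|\widehat\Sigma-\Sigma\|\le C\big(w^{-\min\{1/2,\,1-2/p\}}+r^{2-p}\big).\tag{14}$$

*Moreover, for every fixed model with $\mathbb EV^2<\infty$, we have $\mathbb E\|\widehat\Sigma-\Sigma\|\to0$ as $w,r\to\infty$ in any manner.*

*Proof.* Write $Y_i=\sum_{s\ge0}b^s\xi_{is}$ with $\xi_{is}(x)=b^{-s}Y_i(x)\mathbb 1(N(x)=s)$. By (9), $\widehat\sigma_{ij}$ is a fixed linear combination of finitely many series $\sum_{s,s'}b^{s+s'}\Phi_{ss'}$. Here

$$\Phi_{ss'}=\Phi=\int\Pi(u)\,du,$$

where $\Pi$ is a product of degree $d$ that contains $\xi_{is}$ and $\xi_{js'}$ and whose other functions $\xi$ equal $1$.

Put $\varphi_r=\int\prod_l\mathbb EF_l(o,u)\,du$. By Theorem 1, $\sigma_{ij}$ has the same expansion with $\varphi_\infty$ in place of $\Phi$.

Write $I=I_{\max\{s,s'\}}$ and $\varepsilon=\varepsilon_{\max\{s,s'\}}$. Number the factors so that $F_1$ contains the function with the index $\max\{s,s'\}$. Note that $\varepsilon\le C$ and

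$$\sum_{s,s'}b^{s+s'}\varepsilon_{\max\{s,s'\}}^{1/2}\le C.\tag{15}$$

The integrand $X=\prod_lF_l(x_l,u)$ of $\Pi(u)$ is determined by probing the arguments of $\xi_{is}$ and $\xi_{js'}$ and then tracing $q$ rays. Hence

$$|X|\le I\,(R(u)\wedge r)^d.\tag{16}$$

For a factor (11) we always do this for fixed $t$, with the bound $I\,\mathbb 1(t\le R(u))$, and integrate over $t$ after taking expectations. This has the same effect as (16). Let $\Delta^2=w^{-1}\mathbb E[V^2(V\wedge r^d)^2]$.

*Step 1: the variance.* Apply Lemma 2 to $X$ and $\Pi(u')$, and integrate over $x_1,\dots,x_q,u,u'$. By (6) and Lemma 1,

$$\operatorname{Var}\Phi\le Cw^{-1}\mathbb E\big[I\nu J^{2d-2}S(S\wedge r^d)^2\big]\le C\varepsilon\Delta^2.$$

*Step 2: the bias caused by multiplication.* We have

$$\mathbb E\Pi-\prod_{l=1}^q\mathbb E\overline F_l=\sum_{l=1}^{q-1}\Big(\prod_{l'<l}\mathbb E\overline F_{l'}\Big)\,\mathrm{Cov}\big(\overline F_l,\overline F_{l+1}\cdots\overline F_q\big).$$

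Bound $|\mathbb E\overline F_{l'}|$ by an exploration on stack number $l'$. Bound the covariance by Lemma 2 on the stacks $l$ and $l+1$. In either case $F_1$ supplies the indicator $I$. The stacks are independent, so each summand is at most $Cw^{-1}\mathbb E[I\nu S(R(u)\wedge r)^d]$ in absolute value. By (6), Lemma 1 and the Cauchy–Schwarz inequality,

$$|\mathbb E\Phi-\varphi_r|\le C\varepsilon w^{-1}\mathbb E[V^2(V\wedge r^d)]\le C\varepsilon\Delta.$$

*Step 3: the bias caused by $r$.* Write $\prod_l\mathbb EF_l(o,u)$ as a single expectation over $q$ independent copies of $\Psi$, each explored on its own stack. Replacing $r$ by $\infty$ changes nothing unless $R(u)>r$. Hence (6) and Lemma 1 with $\phi(v)=v(1\wedge v/r)^{p-1}$ give

$$|\varphi_r-\varphi_\infty|\le C\,\mathbb E\big[IJ^{d-1}S\,\mathbb 1(c_KS>r)\big]\le C\varepsilon\beta(r).$$

Steps 1–3, Minkowski's inequality and (15) prove (13). For $p\ge4$, (13) implies (14).

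*Step 4: large grains.* Let $\tau\ge\tau_0=(2A)^{1/p}$, so that $\mathbb P(V\le\tau)\ge1/2$. Let $\Psi^\tau$ consist of the particles with $|M^K|\le\tau$, and mark the associated quantities by $\tau$. This process defines a Boolean model with intensity at most $\lambda$ that satisfies (4) with $2A$. By (13),

$$\mathbb E\|\widehat\Sigma^\tau-\Sigma^\tau\|\le C\big(w^{-1/2}\,\mathbb E[V^4;V\le\tau]^{1/2}+\beta(r)\big).$$

Explore $\Psi$ as in (16). If $S\le\tau$, all revealed particles belong to $\Psi^\tau$, and so $X=X^\tau$. The bound (16) holds for $X^\tau$ as well, because deleting particles cannot increase $N$ or $T$. Therefore

$$\mathbb E|\Phi-\Phi^\tau|\le C\,\mathbb E\big[IJ^{d-1}S\,\mathbb 1(S>\tau)\big]\le C\varepsilon\beta(\tau).$$

With independent copies as in Step 3, the same argument gives $|\varphi_\infty-\varphi^\tau_\infty|\le C\varepsilon\beta(\tau)$. Summing by (15), we find

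$$\mathbb E\|\widehat\Sigma-\Sigma\|\le C\big(w^{-1/2}\,\mathbb E[V^4;V\le\tau]^{1/2}+\beta(\tau)+\beta(r)\big).$$

For $p\le4$ we have $\mathbb E[V^4;V\le\tau]\le A\tau^{4-p}$, and $\tau=\tau_0w^{1/p}$ yields (14). Letting first $w,r\to\infty$ and then $\tau\to\infty$ proves the last assertion. □

Now let $W_n=nW_1$ for a compact convex set $W_1\supset B_{4c_0}$, where $c_0>0$. Let $\widehat\Sigma_n$ be the estimator with $G$ uniform on $\frac12W_n$ and $r=r_n\le c_0n$. For large $n$ it depends only on $\Xi\cap W_n$.

**Corollary 1.** *Assume (4) and (5), and let $\gamma$ be given by (1).*

*(i) If $r_n=c_0n$, then $\mathbb E\|\widehat\Sigma_n-\Sigma\|\le C|W_n|^{-\gamma}$ for large $n$. If in addition $p\ge4$, then $\mathbb E\|\widehat\Sigma_n-\Sigma\|^2\le C|W_n|^{-2\gamma}$. Here $C$ depends also on $W_1$ and $c_0$.*

*(ii) If $r_n\to\infty$ and $r_n^{2d}=O(|W_n|)$, then $\widehat\Sigma_n$ is mean-square consistent already for $p=2$.*

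*Proof.* Part (i) follows from (13) and (14). In part (ii), the first term of (13) is bounded by a multiple of $\mathbb E[V^2(1\wedge V/r_n^d)^2]$, which tends to zero by dominated convergence. □

## 4 Optimality of the rate

Let $m=1$, $K=B_1$, $Y(x)=\mathbb 1(x\in\Xi)$ and $W=[-n/2,n/2]^d$. With $g(h)=\lambda\,\mathbb E|M_0\cap(M_0+h)|$, the void probabilities of $\Psi$ give

$$\mathrm{Cov}(h)=e^{-2g(o)}\big(e^{g(h)}-1\big),\qquad\sigma=\int\mathrm{Cov}(h)\,dh.\tag{17}$$

Fix $\lambda>0$, $p\ge2$ and $A>|B_2|^p$. Let $\mathcal Q$ be the class of distributions of $M_0$ that satisfy (4). Below, $c$ denotes positive constants independent of $n$.

**Theorem 3.** *For all large $n$ and every estimator $\sigma^*$ based on $\Xi\cap W$,*

$$\sup_{\mathcal Q}\mathbb E|\sigma^*-\sigma|\ge c\,|W|^{-\gamma}.$$

*Hence $|W|^{-\gamma}$ is the minimax rate over $\mathcal Q$ for the mean absolute error and, if $p\ge4$, for the root mean-square error.*

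*Proof.* We use Le Cam's two-point method (see Tsybakov, 2009, Chapter 2). Suppose two models have values $\sigma_0,\sigma_1$, and their laws of $\Xi\cap W$ have total variation distance at most $1/2$. Then one of the two risks is at least $|\sigma_1-\sigma_0|/4$. We construct such a pair for each term of (1).

Let $\mathsf Q_\theta\in\mathcal Q$ give mass $\theta$ to $B_1$ and mass $1-\theta$ to $\{o\}$. Let $\delta>0$ be a sufficiently small constant.

(a) By (17), $\sigma(\mathsf Q_\theta)$ is smooth in $\theta$, zero at $0$ and positive at $1$. Choose $\theta\in(0,1)$ where its derivative does not vanish, and compare $\theta$ with $\theta+\delta|W|^{-1/2}$. The particles hitting $W$ have intensity measures of total mass $O(|W|)$, with density ratio $1+O(\delta|W|^{-1/2})$. The Kullback–Leibler divergence of the two Poisson processes is therefore $O(\delta^2)$, and Pinsker's inequality bounds the total variation distance. On the other hand, $|\sigma_1-\sigma_0|\ge c|W|^{-1/2}$.

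(b) Compare $\mathsf Q_{1/2}$ with the distribution obtained by moving mass $\epsilon=\delta/|W|$ from $\{o\}$ to a ball of volume $v=|W|^{1/p}$. This increases $\mathbb EV^p$ by $O(\delta)$, so the new distribution lies in $\mathcal Q$. The expected number of altered particles that affect $W$ is $O(\delta)$, which bounds the total variation distance. By (17),

$$\sigma_1\ge e^{-2\lambda\epsilon v}(\sigma_0+c\epsilon v^2).$$

Since $v\to\infty$ and $\epsilon v\to0$, we get $\sigma_1-\sigma_0\ge c|W|^{2/p-1}$.

(c) Starting from $\mathsf Q_{1/2}$, move mass $\epsilon=\delta n^{-p}$ from $\{o\}$ to the rod $[0,L]\times[0,1]^{d-1}$. In model 0 let $L=2n$. In model 1 let $L$ equal $n$ or $3n$ with equal probabilities. Both distributions lie in $\mathcal Q$.

For $L\ge n$, consider the image of Lebesgue measure under $t\mapsto[t,t+L]\cap[-n/2,n/2]$. On non-empty intervals it is the sum of a measure independent of $L$ and an atom of mass $L-n$ at the whole interval. Since $\mathbb EL$ is the same in both models, so is the law of $\Xi\cap W$.

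Jensen's inequality for the function $L\mapsto\max\{L-|h_1|,0\}$ gives $g_1\ge g_0$. Moreover, $g_1(o)=g_0(o)$ is bounded, and $\int(g_1-g_0)=\lambda\epsilon n^2$. Hence (17) yields $\sigma_1-\sigma_0\ge cn^{2-p}=c|W|^{-(p-2)/d}$.

The matching upper bounds are those of Corollary 1. □

We have not determined the minimax mean-square rate for $2<p<4$.

## 5 The weighted covariance estimator

Let $G_i$ be probability densities on $W$ and let $U$ be a set of lags. Put $\widehat\mu_i=\int Y_iG_i$ and

$$Q_{ij}(k)=|W|\iint k(y-x)\,Y_i(x)Y_j(y)\,G_i(x)G_j(y)\,dx\,dy.$$

The estimator of Pantle *et al.* (2010) is

$$\widetilde\sigma_{ij}=Q_{ij}(\mathbb 1_U)-c_{ij}\,\widehat\mu_i\widehat\mu_j,\qquad c_{ij}=|W|\iint\mathbb 1_U(y-x)G_i(x)G_j(y)\,dx\,dy.$$

### 5.1 Comparison for the Boolean model

**Proposition 1.** *In the setting of Section 4, let $p>2$, $G_1=\mathbb 1_W/|W|$ and $U=B_r$ with $8\le r\le n/4$. Then, with constants $c>0$ independent of $r$ and $n$,*

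$$\sup_{\mathcal Q}\mathbb E(\widetilde\sigma-\sigma)^2\ge c\Big(\frac{r^d}{|W|}+r^{4-2p}\Big)\ge c\,|W|^{-2\gamma_0},\qquad\gamma_0=\frac{p-2}{2p-4+d}.$$

*Proof.* Starting from $\mathsf Q_{1/2}$, move mass $\delta r^{-p}$ from $\{o\}$ to $[0,2r]\times[0,1]^{d-1}$. For small $\delta$ the resulting distribution lies in $\mathcal Q$. We have

$$\mathbb E\widetilde\sigma=\int_U\mathrm{Cov}(h)\frac{|W\cap(W-h)|}{|W|}\,dh-c_{11}\operatorname{Var}\widehat\mu.$$

Since $\mathrm{Cov}\ge cg\geq0$ by (17), it follows that $\sigma-\mathbb E\widetilde\sigma\ge c\int_{|h|>r}g(h)\,dh\ge cr^{2-p}$.

Let $\nabla_M$ denote the increment caused by adding a particle $M$ to $\Psi$. Keeping only the second-order term in the Fock space formula for the variance (Last and Penrose, 2011) gives

$$\operatorname{Var}\widetilde\sigma\ge\frac12\iint\big(\mathbb E\,\nabla_M\nabla_{M'}\widetilde\sigma\big)^2\,\Lambda(dM)\,\Lambda(dM').$$

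Let $M,M'\subset W$ be unit balls whose centres are at a distance between $3$ and $r-2$. Such pairs have $\Lambda\otimes\Lambda$-measure at least $c|W|r^d$. As $M$ and $M'$ are disjoint, $\nabla_M\nabla_{M'}[Y(x)Y(y)]$ equals $\mathbb 1(x,y\notin\Xi)$ if one of $x,y$ lies in $M$ and the other in $M'$, and it vanishes otherwise. Using $c_{11}\le|U|\le|W|/2$, we obtain

$$\mathbb E\,\nabla_M\nabla_{M'}\widetilde\sigma=2\Big(\frac1{|W|}-\frac{c_{11}}{|W|^2}\Big)\int_M\int_{M'}\mathbb P(x,y\notin\Xi)\,dx\,dy\ge\frac c{|W|}.$$

Thus $\operatorname{Var}\widetilde\sigma\ge cr^d/|W|$. Minimizing over $r$ gives the second inequality. □

We have $\gamma_0<\gamma$ for all $p>2$. For $p\ge4$, the worst-case mean-square error of $\widehat\Sigma_n$ is therefore smaller than that of $\widetilde\sigma$ by a power of $|W|$, however the bandwidth is chosen in this range.

### 5.2 General stationary random fields

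Theorem 1 of Pantle *et al.* (2010) assumes, for all $i,j$, that

$$\int_U\int_U\int_{\mathbb R^d}\big|\mathrm{Cov}\big(Y_i(o)Y_j(x_1),Y_i(y)Y_j(x_2+y)\big)\big|\,dy\,dx_1dx_2\le\kappa|U|^2\tag{18}$$

and

$$\sup_{x_1,x_2}\int_{\mathbb R^d}\big|\mathbb E\big[(Y_i(o)-\mu_i)(Y_i(y)-\mu_i)Y_j(x_1)Y_j(x_2)\big]\big|\,dy<\infty.\tag{19}$$

**Proposition 2.** *Let $Y$ be any measurable stationary field with finite fourth moments and absolutely integrable covariances, and let $W$ be a bounded Borel set of positive volume. Let $U=\check U$ be compact and convex. Suppose that $|U|\ge1/c_1$, $|W\oplus U|\le c_1|W|$ and $G_i\le c_1/|W|$ for some $c_1>0$. Then (18) alone implies*

$$\operatorname{Var}\widetilde\sigma_{ij}\le C|U|^2/|W|,$$

*where $C$ depends only on $c_1$, $\kappa$ and the law of $Y$.*

*Proof.* If $|k|\le\mathbb 1_U$, then (18) gives $\operatorname{Var}Q_{ij}(k)\le c_1^3\kappa|U|^2/|W|$. Let $Q^0_{ij}(k)$ be the same statistic for the centred field. It differs from $Q_{ij}(k)$ by a constant and by integrals of $Y_i$ and $Y_j$ over $W$ with weights bounded by $C|U|/|W|$. Hence also $\operatorname{Var}Q^0_{ij}(k)\le C|U|^2/|W|$.

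Take $B=\frac12U$ and $k(h)=|B\cap(B+h)|/|B|$. We have

$$\widehat\mu_i-\mu_i=\frac1{|B|}\int_{W\oplus B}\int_{B+z}(Y_i(x)-\mu_i)G_i(x)\,dx\,dz.$$

The Cauchy–Schwarz inequality in $z$ shows that $\zeta=|U|(\widehat\mu_i-\mu_i)^2$ satisfies $\zeta\le CQ^0_{ii}(k)$. Since $\mathbb EQ^0_{ii}(k)\le C$, this gives $\zeta\le C+C|Q^0_{ii}(k)-\mathbb EQ^0_{ii}(k)|$. Multiplying by $\zeta$ and applying Young's inequality, we get

$$\mathbb E\zeta^2\le C\,\mathbb E\zeta+C\operatorname{Var}Q^0_{ii}(k)\le C|U|^2/|W|.$$

So both the second and the fourth moment of $\widehat\mu_i-\mu_i$ are at most $C/|W|$, whence $\operatorname{Var}(\widehat\mu_i\widehat\mu_j)\le C/|W|$. Together with $c_{ij}\le c_1|U|$, this proves the assertion. □

Asymptotic unbiasedness, which is Lemma 1 of Pantle *et al.* (2010), uses neither (18) nor (19). For lag sets as in Proposition 2, their Theorem 1 therefore holds without (19).
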